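# K−1 Poles or Exponentially Long Sequences: Worst-Case Limits of Modal Compression for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a sequence be before a small pole bank can tell $K$ classes apart? Ko et al. (2026) show that one generic mode separates any $K$ distinct feature spectra at infinite length. We determine the worst-case cost of this guarantee for a linear bank of $M$ stable poles read through energies and lag moments. The classes are fixed stationary Gaussian feature processes with memory $L$, uniformly conditioned spectra, and spectral differences of at least $1/L$. We let $L\to\infty$ with all other sizes fixed.

If $M\ge K-1$, the required length has order $L^3$, as it does for an unrestricted classifier. If $M\le K-2$, its logarithm equals, up to absolute constant factors,
$$L\left(\frac{\sqrt\ell}{M}+\frac{\ell}{M^2}\right),\qquad \ell=\log\frac{eK}{M}.$$
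The lower bound covers every pole placement and every measurable head at infinite precision. An affine head on log-energies attains the upper bound. For poles drawn before the task is known, the same formula holds for all $K\ge2$ with $\ell=\log K$.

## 1 Introduction

A pole bank compresses a feature trajectory into a few second moments. For the ALPHABET architecture, Ko et al. (2026) justify this compression by generic separation: almost every mode assigns different energies to finitely many distinct spectra. For bounded excitation with summable energy autocovariance, they also bound the error at length $T$ by $O(1/T)$. The constant depends on a class margin that their theory leaves unquantified, so the number of poles plays no role in the guarantee.

We ask how far this guarantee can be improved when the poles, analysis directions and head are all optimized. The answer is a tight trade-off between classes, poles and memory, for Gaussian features with long finite memory.

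We prove three things.

1. There is an exact threshold. With $K-1$ poles, the worst-case length has the same order as for a classifier that reads the whole trajectory. With $K-2$ poles, it is exponential in the memory.
2. Below the threshold, we determine the exponent up to absolute constants for every $K$ and $M$. The lower bound compares the full distributions of the descriptors, so no choice of head avoids it.
3. We determine the corresponding exponent for fixed random poles, which shows when learning the poles matters.

As in the spectral theory of Ko et al., the feature process entering the bank is held fixed.

## 2 Related Work

**Generic separation.** The closest results are Theorem 1 and Corollary 1 of Ko et al. (2026). Their supplement also constructs two spectra that a *given* bank cannot distinguish, although moving one pole can resolve that pair. Our lower bound for learned poles fixes the classes first and defeats every bank. Amir et al. (2023) and Wieck-Sosa and Shalizi (2026) prove related identification results from few generic features.

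**Limits of finite filter banks.** Filter-output covariances are classical spectral interpolation data (Byrnes, Georgiou, and Lindquist 2000). Karlsson and Georgiou (2012) bound the diameter of the set of spectra consistent with such data. François, Orvieto, and Bach (2025) show that $M$ linear modes recover at most a fraction $M/(L+1)$ of a white input delayed by $L$ steps. That loss is polynomial and concerns one target. The exponential loss here arises when several classes compete for the same poles. Random filter banks are studied by Farahmand, Pourazarm, and Nikovski (2017), and separation by random linear reservoirs by Boutaib (2024).

**Proof ingredients.** The count $K-1$ comes from the splitting argument behind Bondy's theorem (1972). Our sampling lemma starts from the standard Jensen–Harnack proof of the minimum-modulus theorem (Levin 1996) and adds an estimate for stratified samples. Kosov and Temlyakov (2023) discuss related sampling and Remez inequalities. Powers of Dirichlet kernels and circulant-plus-low-rank decompositions are classical devices. Polynomials that are small on a prescribed set also give lower bounds for mean-based trace reconstruction (De, O'Donnell, and Servedio 2017; Nazarov and Peres 2017). We obtain total-variation convergence from a theorem of Nourdin, Nualart, and Poly (2013).

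## 3 Pole Banks and Spectral Tasks

**Notation and constants.** Fix $K\ge2$ classes, $M\ge1$ modes, a width $D\ge\max\{3,2M\}$, and a finite nonempty set $\mathcal T$ of positive lags. The letters $c,C,C_0,C_1$ denote positive absolute constants. Constants in $O(\cdot)$ and $\Theta(\cdot)$, and the meaning of "large $L$", may depend on $K,M,D,\mathcal T$. Matrix norms are operator norms unless marked as Frobenius.

### 3.1 Gaussian feature classes

In class $y\in\{0,\dots,K-1\}$, the features $V_t\in\mathbb R^D$ form a centered stationary Gaussian process. Its covariance $\Gamma_y(j)=\mathbb E V_{t+j}V_t^\top$ vanishes for $|j|>L$. Write
$$f_y(\theta)=\sum_{|j|\le L}\Gamma_y(j)e^{-ij\theta}.$$
A *task* is a family of such processes with
$$\tfrac12I\preceq f_y(\theta)\preceq\tfrac32I,\qquad \max_\theta\|f_y(\theta)-f_{y'}(\theta)\|\ge\frac1L\quad(y\ne y').$$

### 3.2 Modal dynamics and readout

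We use the unit-step bank of Ko et al. Mode $m$ has a pole $p_m=e^{\lambda_m}$, where $\Re\lambda_m<0$ and $|\Im\lambda_m|\le\pi$, and a direction $v_m=a_m+ib_m$. The $2M$ real vectors $a_m,b_m$ form an orthonormal *frame*. Starting from zero,
$$z_{m,t}=p_mz_{m,t-1}+\gamma_mv_m^\top V_t,\qquad \gamma_m=\frac{p_m-1}{\lambda_m}.$$
The bank returns
$$R_{m,\tau}=\frac{1}{\max\{1,T-\tau\}}\sum_{t=\tau+1}^Tz_{m,t}\overline{z_{m,t-\tau}},\qquad \tau\in\{0\}\cup\mathcal T.$$
A *head* is any measurable map from these moments to a label. This includes ALPHABET's logarithmic conditioning followed by an affine classifier.

### 3.3 Required sequence length

A bank and head *solve* a task at length $T$ if their error is at most $1/4$ in every class.

Let $T_{\rm learn}(L)$ be the least length at which every task is solved by some bank and head.

Let $T_{\rm fix}(L)$ be the least length for which there is a distribution on pole tuples with the following property. For every task, with probability at least $3/4$, the drawn poles solve it with some frame and head. Only the poles must be chosen without knowing the task.

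## 4 Theoretical Limits of Modal Compression

Define
$$\mathcal E(\ell)=\frac{\sqrt\ell}{M}+\frac{\ell}{M^2}.$$

### 4.1 Learned poles

**Theorem 1 (Pole threshold and length exponent).**

(a) If $M\ge K-1$, then $T_{\rm learn}(L)=\Theta(L^3)$. For every $K$, this is also the worst-case order for classifiers that read all of $V_1,\dots,V_T$.

(b) If $M\le K-2$, then for all large $L$,
$$cL\,\mathcal E\!\left(\log\frac{eK}{M}\right)\le\log T_{\rm learn}(L)\le CL\,\mathcal E\!\left(\log\frac{eK}{M}\right).$$

The upper bounds use poles of modulus $e^{-1/(4L)}$ and an affine head on $\log(1+R_{m,0})$. The lower bounds remain valid for arbitrary directions $v_m\in\mathbb C^D$, and when the head also receives the cross-moments $\sum_tz_{m,t}\overline{z_{m',t-\tau}}$ for $\tau\in\{0\}\cup\mathcal T$.

At $K=M+2$, one missing pole raises the length from order $L^3$ to at least $e^{cL/M}$. Lag moments, cross-moments and nonlinear heads together improve the worst-case exponent by at most an absolute factor.

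### 4.2 Fixed random poles

**Theorem 2 (Task-independent poles).** For all $K\ge2$, $M\ge1$ and large $L$,
$$cL\,\mathcal E(\log K)\le\log T_{\rm fix}(L)\le CL\,\mathcal E(\log K).$$
The upper bound is attained at modulus $e^{-1/(4L)}$ by drawing one frequency independently and uniformly from each of $M$ equal arcs.

For $K\le M+1$, learning the poles therefore turns an exponential length into a polynomial one. For $K\ge\max\{M^2,M+2\}$, it changes the exponent by at most an absolute factor.

### 4.3 Spectra hidden from a bank

Call a real polynomial $P$ *normalized* if $P(0)=0$ and $\max_{|z|\le1}|P(z)|=1$. It *hides at rate $r>0$* from a pole tuple if
$$|P(p_m)|\le e^{-r\deg P}\qquad(1\le m\le M).$$

**Proposition 1 (Indistinguishable descriptors).** Fix a normalized $P$, a rate $r>0$ and $y\in\{1,\dots,K-1\}$. Let $G$ be the positive multiple of $P^{\lfloor L/\deg P\rfloor}$ with $\max_{|z|=1}|\Re G|=y/L$. Compare the joint laws of all moments and cross-moments under the spectra
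$$I_D\qquad\text{and}\qquad\bigl(1+\Re G(e^{i\theta})\bigr)I_D.$$
Their total-variation distance tends to zero as $L\to\infty$. The convergence is uniform over $T\le e^{rL/2}$, all directions, and all stable pole tuples from which $P$ hides at rate $r$.

For example, take $P_\pm(z)=z(1\pm z)/2$. Every stable pole has $\min_\pm|P_\pm(p)|\le2^{-1/2}$. For large even $L$, no single mode can therefore solve the three-class task
$$I_D,\qquad\left(1+\tfrac1L\Re P_+^{L/2}\right)I_D,\qquad\left(1+\tfrac2L\Re P_-^{L/2}\right)I_D$$
at any length up to $2^{L/8}$. Yet almost every mode separates these classes at infinite length.

Informally, the square root in $\mathcal E$ arises as follows. To hide in a frequency band of width $k/M$, a polynomial must nearly vanish at about $k$ poles, each located to relative accuracy $e^{-Ck}$. Covering all placements takes $e^{Ck^2}$ polynomials and gives a rate of order $k/M$. The next lemma supplies the matching estimate.

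### 4.4 Stratified spectral sampling

**Lemma 1 (Small values on a stratified sample).** Let $u$ be a trigonometric polynomial of degree at most $L$ with $\|u\|_\infty\le1$. Suppose $\max_W|u|\ge e^{-H}$ on a closed interval $W$, where $H\ge L|W|$. Divide $W$ into $k$ equal cells and draw independent uniform points $\theta_1,\dots,\theta_k$, one per cell. For every $s\ge0$,
$$\Pr\left[\max_i|u(\theta_i)|<e^{-CH(1+s/k^2)}\right]\le e^{-s}.$$

All proofs are in the appendix.

## 5 Discussion and Limitations

The theorems concern a linear bank acting on a fixed feature process. A trained nonlinear lift, or an earlier bank followed by a nonlinearity, can change the class spectra. We prove no lower bound for end-to-end ALPHABET.

The results are worst-case and asymptotic in $L$, and we do not quantify when the asymptotic regime begins. The upper bounds assume known class laws. They use damping $1/(4L)$, which the theory of Ko et al. allows but which falls below their implementation's floor of $10^{-3}$ when $L>250$. The lower bounds hold with or without that floor. The best constants in the exponents remain open.

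## 6 Conclusion

For Gaussian features with long finite memory, one generic pole identifies $K$ classes eventually, but a polynomial-length guarantee takes exactly $K-1$ poles. Below that threshold, Theorem 1 gives the unavoidable exponential cost up to absolute constants in the exponent. Theorem 2 gives the cost of choosing the poles in advance.

## Appendix A: Proofs

### A.1 Stratified sampling

**Proof of Lemma 1.** Let $\theta_0$ maximize $|u|$ on $W$ and put $\psi(\zeta)=u(\theta_0+|W|\zeta)$. In this coordinate, $W$ has length one and contains zero. Since $|u(z)|\le e^{L|\Im z|}$, we have $|\psi|\le e^{8H}$ on $|\zeta|\le8$, while $|\psi(0)|\ge e^{-H}$.

By Jensen's formula, $\psi$ has $n\le9H/\log2\le13H$ zeros $\zeta_j$ in $|\zeta|\le4$. Write
$$\psi(\zeta)=\psi_0(\zeta)\prod_{j=1}^n\frac{\zeta-\zeta_j}{4}.$$
The maximum principle gives $|\psi_0|\le e^{8H}$ on $|\zeta|\le8$, and $|\psi_0(0)|\ge e^{-H}$. Harnack's inequality for $8H-\log|\psi_0|$ on $|\zeta|<4$ then gives $|\psi_0|\ge e^{-7H}$ on the unit disc.

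Let $x_j$ be the point of $W$ nearest to $\zeta_j$. For $x\in W$ we have $|x-\zeta_j|\ge|x-x_j|$, so
$$-\log|\psi(x)|\le7H+n\log4+\Phi(x)+\Psi(x),\tag{1}$$
where
$$\Phi(x)=\sum_j\log\frac1{\max\{|x-x_j|,1/k\}},\qquad \Psi(x)=\sum_j\log^+\frac1{k|x-x_j|}.$$

The function $\Phi$ is nonnegative, has integral at most $2n$, and oscillates by at most $n\log2$ on each cell. Hence $\Phi\le9n$ throughout all but at most $k/4$ cells.

Assign each $x_j$ to a cell containing it. Let $n_i$ count those assigned to cell $i$ or its neighbors; only these contribute to $\Psi$ on cell $i$. Since $\sum_in_i\le3n$, all but at most $k/4$ cells have $n_i\le12n/k$. Thus at least $k/2$ cells satisfy both bounds. Call them good.

For $x$ uniform in a cell, each term $Y$ of $\Psi(x)$ satisfies $\Pr(Y>h)\le2e^{-h}$, so $\mathbb Ee^{Y/2}\le3$. By convexity, the average of the $n_i$ contributing terms obeys the same exponential-moment bound. Therefore
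$$\Pr\bigl[\Psi(x)>n_i(3+4s/k)\bigr]\le e^{-2s/k}.$$
By independence, with probability at least $1-e^{-s}$, some good cell has $\Psi\le36n+48ns/k^2$ at its sample point. Substitute this into (1). ∎

The lemma also holds for Hermitian-matrix polynomials in operator norm. Apply it to $e^*u(\theta)e$, where $e$ is a unit eigenvector attaining $\max_W\|u\|$.

### A.2 From frequencies to an affine classifier

Set $\rho=e^{-1/(4L)}$ and define the Poisson means
$$u_y(\theta)=\sum_j\rho^{|j|}\Gamma_y(j)e^{-ij\theta}.$$
For a frequency set $\Omega$, put
$$\Delta_\Omega(y,y')=\max_{\theta\in\Omega}\|u_y(\theta)-u_{y'}(\theta)\|.$$

On trigonometric polynomials of degree at most $L$, the Fourier multiplier $|j|$ equals $L$ times the difference between the identity and a Fejér mean. Its uniform norm is thus at most $2L$. Poisson smoothing is a contraction. Integrating its derivative in $\log(1/\rho)$ shows that smoothing at radius $\rho$ moves such a polynomial by at most half its norm. Hence
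$$\delta_0:=\frac1{2L}\le\Delta_{[-\pi,\pi]}(y,y')\le1\qquad(y\ne y').\tag{2}$$

**Lemma 2 (Finite-length affine readout).** Suppose $|\Omega|\le M$ and $\Delta_\Omega(y,y')\ge\delta$ for all $y\ne y'$. For large $L$, the poles $\rho e^{i\theta}$, $\theta\in\Omega$, solve the task with some frame and an affine head on log-energies, at every length above a threshold $O(L/\delta^2)$.

**Proof.** Pad $\Omega$ to $M$ frequencies $\theta_m$. Let $z_{m,t}^\star$ be the stationary state. Summing its geometric series gives
$$Q_{y,m}:=\mathbb E_y|z_{m,t}^\star|^2=\frac{|\gamma_m|^2}{1-\rho^2}\,v_m^\top u_y(\theta_m)\bar v_m.$$
For large $L$ we have $1/2\le|\gamma_m|\le1$, so $cL\le Q_{y,m}\le CL$.

To choose the frame, we use an observation from the proof of Theorem 1 of Ko et al. For a nonzero Hermitian matrix $A$, the function $v^\top A\bar v$ does not vanish on all orthonormal pairs $v=a+ib$. Indeed, vanishing for both $b$ and $-b$ forces $A$ to be real. Any two of its eigenvalues must then sum to zero, which forces $A=0$ when $D\ge3$. The manifold of orthonormal pairs is connected, so this analytic function is nonzero almost everywhere.

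Consequently, if $\binom K2$ Hermitian matrices of norm one are assigned to modes, a Haar-random frame makes all their values nonzero almost surely. By compactness, some frame makes all of them at least $\kappa=\kappa(K,M,D)>0$ in modulus. Assign each normalized class difference to a mode where that difference has norm at least $\delta$. The prototypes $(\log(1+Q_{y,m}))_m$ are then at least $c\kappa\delta$ apart.

It remains to bound the estimation error. The real covariance matrix $\Lambda$ of $T$ consecutive stationary states has trace $TQ_{y,m}$ and norm $O(L^2)$. Their average energy therefore has variance
$$2\|\Lambda\|_F^2/T^2=O(L^3/T).$$
Since $z_{m,t}=z_{m,t}^\star-p_m^tz_{m,0}^\star$, zero initialization changes this average by at most $3Q_{y,m}/(T(1-\rho))$ in mean absolute value. For $T\ge L$,
$$\mathbb E_y|R_{m,0}-Q_{y,m}|/Q_{y,m}=O\bigl(\sqrt{L/T}\bigr).$$
Markov's inequality and a union bound over the modes show that the nearest-prototype rule has error at most $1/4$ once $T\delta^2/L$ is large enough. That rule has affine logits. ∎

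### A.3 Pole placement

To *split a partition by $\Delta$ at level $\delta$*, replace each part by the connected components of the graph on that part whose edges have $\Delta<\delta$. Newly separated classes have $\Delta\ge\delta$. Classes remaining together have $\Delta<K\delta$.

**Proof of Theorem 1(a).** Start with one part and $\Omega=\varnothing$. While a part contains two classes, use (2) to add a frequency where they differ by at least $\delta_0$. Then split by $\Delta_\Omega$ at level $\delta_0/K$. Each step increases the number of parts. At most $K-1$ frequencies therefore separate all pairs by $\delta_0/K$, and Lemma 2 gives length $O(L^3)$.

An unrestricted classifier can run these $K-1$ modes with one common direction pair. The proof of Lemma 2 applies to it as well.

For the lower bound, take $f_y=(1+y\phi/L)I_D$, where
$$\phi(\theta)=\frac1L\sum_{|j|<L}(1-|j|/L)e^{ij\theta}.$$
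Since $0\le\phi\le\phi(0)=1$, this is a task for $L\ge2K$. The trajectory covariance $\Sigma$ of class 1 satisfies $\|\Sigma-I\|_F^2\le2DT/L^3$. Whenever $\|\Sigma-I\|\le1/2$,
$$\mathrm{KL}\bigl(N(0,\Sigma)\,\|\,N(0,I)\bigr)\le\tfrac12\|\Sigma-I\|_F^2.\tag{3}$$
Solving the task requires total variation at least $1/2$ between classes 0 and 1. Pinsker's inequality gives $T\ge cL^3/D$. ∎

**Upper bound in Theorem 2.** Divide $[-\pi,\pi]$ into $M$ equal cells and sample each once. Put $k=\min\{M,\lceil\sqrt{\log K}\rceil\}$. For each class pair, take $k$ consecutive cells containing a maximizer in (2). For large $L$, Lemma 1 applies with $H=2\pi Lk/M$ and $s=\log(4K^2)$.

By a union bound, with probability at least $3/4$, every pair is separated by
$$\exp\left[-CL\left(\frac kM+\frac{\log K}{kM}\right)\right].$$
The quantity in parentheses is at most $C\mathcal E(\log K)$. Apply Lemma 2. ∎

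**Upper bound in Theorem 1(b).** Let $\ell=\log(eK/M)$ and $k=\lceil\sqrt\ell\rceil$. If $k>M/2$, then $\ell\ge M^2/16$, so $\log K\le C\ell$ and the preceding bound suffices.

Otherwise, put
$$B=\lfloor M/(2k)\rfloor,\qquad N=\lceil2kK/M\rceil,\qquad H=2\pi L/B.$$
Divide $[-\pi,\pi]$ into $B$ equal windows. Since $\log(8N^2)\le Ck^2$, Lemma 1 and a union bound give an absolute $C_1\ge1$ with this property:

> For any window $W$, any $H'\ge H$, and at most $2N^2$ pairs with $\Delta_W\ge e^{-H'}$, some $k$ points of $W$ separate all those pairs by $e^{-C_1H'}$.

Set
$$\delta_1=e^{-C_1H},\qquad\delta_2=\frac{\delta_1}{4K},\qquad\delta_3=e^{-2C_1^2H}.$$
For large $L$, we have $\delta_2\ge e^{-2C_1H}$ and $\delta_0-2K\delta_2\ge e^{-H}$.

We maintain a frequency set $\Omega$ and a partition $\mathcal P$ such that classes in different parts have $\Delta_\Omega\ge\delta_3/K$. Initially $\Omega$ is empty and there is one part. Process the windows in order. At window $W$, form a *trial partition* by splitting $\mathcal P$ by $\Delta_W$ at level $\delta_2$.

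*Case 1: the trial partition has at least $N$ additional parts.* Choose a set $Y$ of at most $2N$ classes from distinct trial parts such that
$$\sum_{A\in\mathcal P}(|Y\cap A|-1)_+=N.$$
Pairs of $Y$ in a common part of $\mathcal P$ have $\Delta_W\ge\delta_2$. Add $k$ points separating them by $\delta_3$, and split $\mathcal P$ by $\Delta_\Omega$ at level $\delta_3/K$. This increases $|\mathcal P|$ by at least $N$. Repeat with the same window.

*Case 2: it has fewer than $N$ additional parts.* Choose a representative of every trial part. At most $2N^2$ pairs of representatives share a part of $\mathcal P$. Add $k$ points separating by $\delta_1$ those pairs that have $\Delta_W\ge e^{-H}$.

Suppose $y,y'$ share a part of $\mathcal P$ and $\Delta_W(y,y')\ge\delta_0$. Their representatives have $\Delta_W\ge\delta_0-2K\delta_2\ge e^{-H}$. At one of the new points, $y$ and $y'$ therefore differ by at least $\delta_1-2K\delta_2=\delta_1/2$. Move to the next window.

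Case 1 occurs at most $K/N$ times and Case 2 occurs $B$ times. Thus $|\Omega|\le k(B+K/N)\le M$. By (2), each pair has a window with $\Delta_W\ge\delta_0$. When that window is finished, the pair is separated by at least
$$\min\{\delta_1/2,\delta_3/K\}\ge e^{-CL\sqrt\ell/M}$$
for large $L$. Apply Lemma 2. ∎

### A.4 Families of hiding polynomials

For an integer $B\ge1$ and $1\le j\le B$, let $U_j$ be the open disc of radius $1/B$ centered at $z_j=e^{i\pi(j-1/2)/B}$. These discs are disjoint and lie in the upper half-plane. Write $U_j^*$ for the reflection of $U_j$ in the real axis.

**Lemma 3 (Covering pole configurations).**

(i) For every $j$ and integer $k\ge0$, there is a family of at most $e^{C_0k^2}$ normalized polynomials with this property. If at most $k$ poles lie in $U_j\cup U_j^*$, some member hides at rate $2^{-11}/B$.

(ii) If $\log K\ge20M^2$, there is a family of at most $K-1$ normalized polynomials such that, for every pole tuple, some member hides at rate $\log K/(24M^2)$.

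**Proof.** (i) Put $A=2^{10}$, $s=k+1$, $\zeta=B(z-z_j)$, and
$$\phi(z)=\frac1{AB}\sum_{n=0}^{AB-1}(z/z_j)^n.$$
On the closed unit disc,
$$|\phi|\le\min\left\{1,\frac2{A|\zeta|}\right\},\qquad|\phi-1|\le\frac{A|\zeta|}2.$$
Let $\eta=(4/A^2)^s$. Take an $\eta$-net of the unit disc with at most $(3/\eta)^2$ points. For net points $\zeta_1,\dots,\zeta_k$, define
$$P_0(z)=z\,\phi(z)^{2s}\prod_{n=1}^k(\zeta-\zeta_n).$$
There are at most $e^{C_0k^2}$ choices, each of degree at most $2sAB$.

On the inward radial segment from $z_j$ where $|\zeta|\le1/A$, both $|z|$ and $|\phi|$ are at least $1/2$. By Chebyshev's bound, a monic polynomial of degree $k$ reaches modulus $(4A)^{-k}$ on a segment of length $1/A$. Hence
$$\max_{|z|\le1}|P_0|\ge(16A)^{-s}.$$

At points of the unit disc outside $U_j$,
$$|P_0|\le\left(\frac2{A|\zeta|}\right)^{2s}(2|\zeta|)^k\le(8/A^2)^s.$$
The same bound holds at points of the unit disc inside $U_j$ with $|\zeta-\zeta_n|\le\eta$ for some $n$. At all these points, $|P_0|$ is at most $8^{-s}$ times its maximum.

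Rescale $P_0$ to equal one at a maximizer $z_\star$. Necessarily $z_\star\in U_j$, so $\bar z_\star\notin U_j$. The real polynomial
$$P_1(z)=P_0(z)+\overline{P_0(\bar z)}$$
therefore has $|P_1(z_\star)|\ge7/8$. Our family consists of the normalized polynomials $P_1$.

Given the poles, choose the net points to approximate all $p_m$ and $\bar p_m$ in $U_j$, of which there are at most $k$. The normalized $P_1$ is at most $(16/7)8^{-s}\le e^{-s}$ at every pole. Its rate is at least $1/(2AB)$.

(ii) Take $\eta=3(K-1)^{-1/(2M)}$. The hypothesis gives
$$\log(1/\eta)\ge\frac{\log K}{4M}\ge M\log16.$$
Choose $\zeta_1,\dots,\zeta_M$ from an $\eta$-net as above, and normalize
$$z\prod_{m=1}^M(z-\zeta_m)(z-\bar\zeta_m).$$
There are at most $K-1$ choices. Before normalization each is monic, so its maximum on the disc is at least one. If $|p_m-\zeta_m|\le\eta$ for all $m$, its values at the poles are at most $4^M\eta\le\sqrt\eta$ in modulus. Its degree is at most $3M$, which gives the stated rate. ∎

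**Lower bounds in Theorems 1(b) and 2.** Given at most $K-1$ normalized polynomials, list them as $P_1,\dots,P_{K-1}$, with repetitions if needed. Form $G_y$ from $P_y$ as in Proposition 1, and set
$$f_0=I_D,\qquad f_y=(1+\Re G_y)I_D.$$
Since $\max_\theta\|f_y-I_D\|=y/L$, the triangle inequality shows that this is a task for large $L$. If some $P_y$ hides at rate $r$, Proposition 1 shows that no head solves the task at any length $T\le e^{rL/2}$. All polynomials below come from a finite collection independent of $L$, so "large $L$" is uniform over them.

For learned poles, put $\ell=\log(eK/M)$ and
$$k=\min\left\{M,\left\lfloor\sqrt{C_0^{-1}\log\tfrac{K-1}{M+1}}\right\rfloor\right\},\qquad B=\left\lfloor\frac M{k+1}\right\rfloor+1.$$
Use all $B$ families from Lemma 3(i). Together they have at most $Be^{C_0k^2}\le K-1$ members. Since $B(k+1)>M$, every tuple has at most $k$ poles in some $U_j\cup U_j^*$.

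For fixed poles, put $\ell=\log K$ and
$$k=\min\left\{M,\left\lfloor\sqrt{C_0^{-1}\log(K-1)}\right\rfloor\right\},\qquad B=\left\lceil\frac{2M}{k+1}\right\rceil.$$
For any pole distribution, some $U_j\cup U_j^*$ contains at most $M/B$ poles in expectation. By Markov's inequality, it contains at most $k$ with probability at least $1/2$. Use the family for this $j$.

In both cases the rate is at least a constant multiple of $(k+1)/M$, and hence at least
$$c\min\{1,\sqrt\ell/M\}.$$
This has the order of $\mathcal E(\ell)$ when $\ell\le21M^2$. Otherwise $\log K\ge\ell-1\ge20M^2$, and Lemma 3(ii) gives rate at least $c\mathcal E(\ell)$ against every tuple. ∎

### A.5 Total variation between descriptors

We use the following case of Theorem 4.1 of Nourdin, Nualart, and Poly (2013).

> Let $F_n$ be random vectors of a fixed dimension at least two, whose coordinates are centered polynomials of degree at most two in independent standard Gaussians. Suppose $F_n\to F_\infty$ in law, and the expected Gram determinants of the coordinate gradients are bounded below by a positive constant. Then $F_\infty$ has a density and $F_n\to F_\infty$ in total variation.

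**Proof of Proposition 1.** Constants in this proof may also depend on $P$ and $r$, but never on $L$, $T$, the poles or the directions.

Let $x=(V_1,\dots,V_T)$. Its covariance is either $I$ or a matrix $\Sigma$ with $\|\Sigma-I\|\le K/L$. If $T\le L^{3/2}$, then (3) shows that even the full trajectories have vanishing total-variation distance. Assume from now on that
$$L^{3/2}\le T\le e^{rL/2}.$$

**Step 1: a statistic that determines the moments.** Let $Z$ be the list of the $2M$ numbers $p_m,\bar p_m$. Let $J$ contain the $T$-th roots of unity at distance at least $1/T$ from $Z$. It is closed under conjugation and omits at most $2M$ roots. Define
$$\hat x(w)=T^{-1/2}\sum_t\bar w^tV_t,\qquad \beta(w)=\prod_{p\in Z}(1-p/w)(1-pw).$$
On the unit circle, $\beta(w)=\prod_{p\in Z}|w-p|^2=\beta(\bar w)$.

The zero-initialized filter of mode $m$ is $(I-p_mS)^{-1}$, where $S$ is the lower shift matrix. Let $N_m$ be the circulant matrix with eigenvalue $(1-p_m\bar w)^{-1}$ at $w\in J$ and zero at the omitted roots. Since $S$ differs from the cyclic shift by rank one, $(I-p_mS)N_m-I$ has rank at most $2M+1$. So does $N_m-(I-p_mS)^{-1}$.

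Up to a quadratic form of bounded rank, every moment or cross-moment is therefore a constant multiple of
$$\sum_{w\in J}\frac{w^\tau\,(v_m^\top\hat x(w))\,\overline{(v_{m'}^\top\hat x(w))}}{(1-p_m\bar w)(1-\bar p_{m'}w)}.$$
Put $\nu=2M+\max\mathcal T$. The real and imaginary parts of this expression have the form
$$x^\top A_qx=\sum_{w\in J}\hat x(w)^*h(w)\hat x(w),\qquad h=q/\beta,\tag{4}$$
where $q$ is a $D\times D$ Laurent polynomial with exponents in $[-\nu,\nu]$ that is Hermitian on the circle. Because $\hat x(\bar w)=\overline{\hat x(w)}$, averaging $q(w)$ with $\overline{q(\bar w)}$ preserves (4). We may thus take $q$ to have real coefficient matrices. Then $A_q$ is real symmetric, with Fourier blocks $h(w)$ on $J$ and zero elsewhere.

Let $\mathcal A$ be the space of all such matrices $A_q$. For large $T$, it has a fixed dimension $d\ge2$. The bounded-rank forms depend only on the projection of $x$ onto a real subspace $\mathcal W$ of bounded dimension. Enlarge $\mathcal W$ to a fixed dimension $d'$.

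Choose a Frobenius-orthonormal basis $A_1,\dots,A_d$ of $\mathcal A$ and an orthonormal basis $e_1,\dots,e_{d'}$ of $\mathcal W$. All the moments are functions of
$$F(x)=\bigl((x^\top A_ix-\operatorname{tr}A_i)_{i\le d},\ (e_j^\top x)_{j\le d'}\bigr).$$
It suffices to compare the two laws of $F$.

**Step 2: the means agree asymptotically.** Since $G(0)=0$, each coefficient of $G$ is at most $2\max_{|z|=1}|\Re G|\le2K/L$ in modulus. Thus $|G|\le2K$ on the unit disc, and the multiplier defining $G$ is at most $2K$.

The polynomial $P$ is real, vanishes at zero, and is Lipschitz on $|z|\le2$. Hence there is a fixed $\eta\in(0,1/5]$ such that $|P|\le e^{-3r\deg P/4}$ within distance $5\eta$ of $Z_0=Z\cup\{0\}$. For large $L$, on this neighborhood,
$$|G|\le\varepsilon:=e^{-rL/2}.$$
By Cauchy's estimate, $\tilde G(w)=G(w)-wG'(w)/T$ is $O(\varepsilon)$ within distance $4\eta$ of $Z_0$.

Fix $A=A_q$ with $\|A\|_F=1$. Under $\Sigma$, the covariance of $\hat x(w)$ is the Fejér mean $(1+\Re\tilde G(w))I_D$. Therefore
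$$\operatorname{tr}A(\Sigma-I)=\Re\sum_{w\in J}\operatorname{tr}h(w)\,\tilde G(w).\tag{5}$$
Also $\|q\|\le4^{2M}$ on $J$. Interpolation at $2\nu+1$ well-separated points of $J$ shows that the coefficients of $q$ are $O(1)$.

Let $Z_1$ be the sublist of $Z$ with $|p|\ge1-\eta$, and set
$$\omega(w)=w^{\nu+1}\prod_{p\in Z}(w-p)\prod_{p\in Z_1}(w-1/p).$$
For $p\in Z_1$ we have $|1/p-\bar p|\le3\eta$, so all zeros of $\omega$ lie within $3\eta$ of $Z_0$. Divide with remainder:
$$\tilde G=\omega G_1+G_0,\qquad\deg G_0<\deg\omega.$$

Any divided difference of $\tilde G$ at boundedly many points within $3\eta$ of $Z_0$ is $O(\varepsilon)$. This follows from Cauchy's formula on the boundary of the union of the $\eta$-discs about those points, and it allows repeated points. Newton's interpolation formula gives $G_0=O(\varepsilon)$ on $|w|\le3$. Its remainder formula gives $G_1(w)=O(\varepsilon)$ at the omitted roots of unity.

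By Cauchy–Schwarz, $G_0$ contributes $O(\sqrt T\varepsilon)$ to (5). The other contribution is the real part of $\sum_{w\in J}\Phi(w)$, where
$$\Phi(w)=\operatorname{tr}q(w)\,G_1(w)\,w^{\nu+1+2M}\,\frac{\prod_{p\in Z_1}(-1/p)}{\prod_{p\in Z\setminus Z_1}(1-pw)}.$$
On $|w|\le1+\eta$, each denominator factor has modulus at least $\eta^2$. So $\Phi$ is holomorphic there, and $\Phi(0)=0$.

On $|w|=3$, we have $|\tilde G|\le e^{O(L)}$ and $|\omega|\ge1$. The maximum principle applied to $G_1$ gives $|\Phi|\le e^{O(L)}$ on $|w|\le1+\eta$. Summing over all $T$-th roots keeps only the Taylor coefficients of orders $T,2T,\dots$, so
$$\Bigl|\sum_{w^T=1}\Phi(w)\Bigr|\le Te^{O(L)}(1+\eta)^{-T}=o(1).$$
The omitted roots contribute $O(\varepsilon)$. Since $\sqrt T\varepsilon\le e^{-rL/4}$, expression (5) tends to zero uniformly. Thus
$$\mu:=\mathbb E_\Sigma F(x)\longrightarrow0.\tag{6}$$

**Step 3: no unit form in $\mathcal A$ is close to low rank.** Fix an integer $n$. We claim that there is $a>0$ such that, for large $T$, the ordered singular values of every $A\in\mathcal A$ with $\|A\|_F=1$ satisfy
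$$\sum_{j>n}s_j(A)^2\ge a.\tag{7}$$

Choose $w_0\in J$ with $\|h(w_0)\|=s_1(A)$, and take the $n+2\nu+1$ points of $J$ nearest to it. They lie within $O(1/T)$ of $w_0$ and are at least $4/T$ apart. Each is at least $1/T$ from $Z$, so their values of $\beta$ are comparable to $\beta(w_0)$.

Set aside the $n$ points with largest $\|h\|$. Lagrange interpolation of $w^\nu q(w)$ at the other $2\nu+1$ points shows that one of them has $\|h\|\ge a_0s_1(A)$, for a constant $a_0>0$. The points set aside satisfy this too. Hence $s_{n+1}(A)\ge a_0s_1(A)$, and (7) follows with $a=(1+n/a_0^2)^{-1}$.

**Step 4: the gradients are nondegenerate.** Write $x=\Sigma_0^{1/2}\xi$, where $\Sigma_0\in\{I,\Sigma\}$ and $\xi$ is standard Gaussian. Let $\Pi$ project onto $\mathcal W^\perp$, and apply (7) with $n=d+d'+1$.

For unit $A\in\mathcal A$, the matrix $\Pi A$ differs from $A$ by rank at most $d'$. The singular values $\sigma_j$ of $\Pi A\Sigma_0^{1/2}$ therefore satisfy $\sum_{j>d+1}\sigma_j^2\ge a/2$. The elementary symmetric polynomial of degree $d+1$ in the $\sigma_j^2$ is then at least $(a/2)^{d+1}/(d+1)!$. For $u>0$,
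$$\Pr(\|\Pi Ax\|\le u)\le e^{1/2}\,\mathbb Ee^{-\|\Pi Ax\|^2/(2u^2)}=e^{1/2}\prod_j(1+\sigma_j^2/u^2)^{-1/2}=O(u^{d+1}).$$

With probability at least $3/4$, we have $\sum_i\|A_ix\|^2\le6d$. On this event, $A\mapsto\|\Pi Ax\|$ is $\sqrt{6d}$-Lipschitz on $\mathcal A$. The unit sphere of $\mathcal A$ has a net of mesh $u/(2\sqrt{6d})$ and size $O(u^{-d})$. For a sufficiently small fixed $u$, a union bound shows that, with probability at least $1/2$,
$$\|\Pi Ax\|\ge u/2\qquad\text{for every unit }A\in\mathcal A.$$

The $x$-gradients of $F$ are the vectors $2A_ix$ and $e_j$. Their Gram determinant equals that of the vectors $2\Pi A_ix$, so it is at least $u^{2d}$ on this event. Passing to $\xi$-gradients loses at most a factor $2^{d+d'}$, because $\Sigma_0\succeq I/2$. The expected Gram determinant is thus bounded below under both classes.

**Step 5: total variation.** Put
$$F^0=F(\xi),\qquad F^1=F(\Sigma^{1/2}\xi)-\mu.$$
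Both are centered polynomial vectors of degree at most two, with bounded second moments. Moreover,
$$\|\Sigma^{1/2}A_i\Sigma^{1/2}-A_i\|_F=O(1/L),\qquad\|(\Sigma^{1/2}-I)e_j\|=O(1/L),$$
so $F^1-F^0\to0$ in mean square.

Take any admissible sequence of lengths and banks with $L\to\infty$. By tightness, it has a subsequence along which $F^0$ and $F^1$ converge in law to the same limit. By Step 4 and the quoted theorem, both converge in total variation, and the limit has a density. Translation of a density is continuous in $L^1$, so (6) gives
$$d_{\rm TV}(F^0,F^1+\mu)\longrightarrow0$$
along this subsequence. Every admissible sequence has such a subsequence, which proves uniform convergence. ∎
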